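\documentclass[10pt,conference]{IEEEtran}
\usepackage{amssymb,amsmath}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Pro}[Thm]{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Exponent of Low-Degree Sum-of-Squares Bounds on the Minimum
Pseudo-Weight of Random Regular LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lower bounds on the minimum Gaussian-channel pseudo-weight of a
parity-check matrix can be computed by relaxing a non-convex problem. We
determine how large the sum-of-squares relaxation bounds are for a random
$(j,k)$-regular matrix of length $n$, with $3\le j<k$ fixed. Let
$\beta=\log(j-1)/\log((j-1)(k-1))$. With high probability, the minimum
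pseudo-weight is $n^{2\beta+o(1)}$, and the first-order bound of
Chaichanavong and Siegel is $n^{\beta+o(1)}$. Our main result is that for
every $\epsilon>0$ there is $\delta_0>0$ such that, with high probability,
the sum-of-squares bound of degree $n^{\delta_0}$ is at most
$n^{\beta+\epsilon}$. Thus, on this ensemble, no relaxation of degree
$n^{o(1)}$ improves the exponent of the first-order bound, which is half
the true exponent.
\end{abstract}

\section{Introduction}

At high signal-to-noise ratio, the error probability of linear programming
(LP) decoding~\cite{Fel03} on the Gaussian channel is governed by the
minimum pseudo-weight of the parity-check matrix~\cite{VK05}. Finding this
number means maximizing a convex function over a polytope, so for long
codes one has to rely on bounds.

Vontobel and Koetter~\cite{VK04} derived lower bounds from eigenvalues and
from a linear program. Chaichanavong and Siegel~\cite{CS05} enclosed the
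polytope in a box to get their first-order bound, and added constraints on
pairs of coordinates to get their second-order bound. For the low-density
parity-check (LDPC) codes they examined, both bounds were far below the
lightest pseudo-codewords found. This raises the question whether a
stronger tractable relaxation can close such a gap.

We answer the question for random regular LDPC codes and the sum-of-squares
hierarchy~\cite{Las01,Par03}. Up to factors $n^{o(1)}$, the first-order
bound is the square root of the minimum pseudo-weight, and so is every
sum-of-squares bound of degree between $2$ and $n^{o(1)}$. The result uses
no complexity assumption and no restriction on the size of the coefficients
in the relaxation.

Ghazi and Lee~\cite{GL14} proved limits on this hierarchy as a decoder of
random LDPC codes. Lower bounds for other problems on graphs of constant
average degree appear in~\cite{MRX20,KPX24}, and hiding a structure in a
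random regular graph is studied in~\cite{KY24,Yu26}. Our exponent is the
analogue of the log-density threshold for dense subgraphs~\cite{BCCFV10},
which Jones et al.~\cite{JPRX23} established for sum-of-squares on random
graphs of polynomially large degree. Like them, we use
pseudo-calibration~\cite{BHKKMP16}. However, we do not factor a moment
matrix. We show instead that every bounded positive semidefinite matrix
function, after slight smoothing, is extremely close to a square of low
degree. Smoothing a certificate is an idea of Hopkins et
al.~\cite{HKPRSS17}, and approximation by low-degree squares is central
in~\cite{LRS15}. Here the degree must be polylogarithmic in the inverse of
the error.

Section~\ref{Sec:sos} states the theorem, and Section~\ref{Sec:first}
proves its easier half. Sections~\ref{Sec:plant} and~\ref{Sec:robust}
construct a light pseudo-codeword that can be hidden from low-degree
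polynomials and that survives smoothing. Section~\ref{Sec:main} completes
the proof.

\section{Sum-of-Squares Relaxation}
\label{Sec:sos}

Let $H$ be a parity-check matrix with $n$ columns. Its \emph{fundamental
cone} $K\subset\mathbb{R}^n$ is the set on which the linear \emph{forms}
$$
x_v \qquad\mbox{and}\qquad \sum_{u\in c,\;u\ne v}x_u-x_v
$$
are nonnegative, for all variables $v$ and all checks $c$ containing $v$.
The pseudo-weight of a nonzero $x\in K$ is $(\one^Tx)^2/\|x\|^2$. Its
minimum $w_{\min}$ is the reciprocal of the value of the problem called
\textsc{MaxNorm} in~\cite{CS05}:
\begin{center}
\fbox{\begin{tabular}{ll}
maximize & $\|x\|^2$\\
subject to & $x\in K$, \ $\one^Tx=1$.
\end{tabular}}
\end{center}

The \emph{degree-$D$ bound} $w_D$ is the supremum of all $w>0$ for which
there is an identity
\begin{equation}\label{eq:cert}
1/w-\|x\|^2=\sum_I s_I(x)g_I(x)
\end{equation}
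on the hyperplane $\one^Tx=1$. Here $g_I$ ranges over the products of at
most $D$ forms, including the empty product, and each $s_I$ is a sum of
squares of degree at most $D$. Clearly $w_D\le w_{\min}$. For an LDPC code,
$w_D$ is given by a semidefinite program of size $n^{O(D)}$.

Let $\alpha_v$ be the maximum of $x_v$ over the feasible set of
\textsc{MaxNorm}, and let $\alpha=\max_v\alpha_v$. The first-order bound
replaces $x\in K$ by $0\le x_v\le\alpha_v$, so it is at least $1/\alpha$.
Also $w_2\ge1/\alpha$, by LP duality and the identity
$\alpha-\|x\|^2=\sum_vx_v(\alpha-x_v)$.

Fix $3\le j<k$, and put
$$
\Delta=(j-1)(k-1),\qquad \beta=\frac{\log(j-1)}{\log\Delta}<\frac12 .
$$

\begin{Thm}\label{Thm:main}
Let $H$ be a uniformly random binary matrix with $n$ columns, column weight
$j$ and row weight $k$. For every $\epsilon>0$ there is $\delta_0>0$ such
that, with probability $1-o(1)$,
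$$
n^{\beta-\epsilon}\le 1/\alpha\le w_D\le n^{\beta+\epsilon}
\quad\mbox{for all } 2\le D\le n^{\delta_0},
$$
whereas $n^{2\beta-\epsilon}\le w_{\min}\le n^{2\beta+\epsilon}$.
\end{Thm}

The upper bound on $w_D$ is our contribution. The other estimates show that
it is tight and that it is far from $w_{\min}$.

We use the configuration model. Each variable has $j$ sockets and each
check has $k$ sockets. A uniform bijection $\sigma\in S_N$, where $N=jn$,
joins variable sockets to check sockets. The resulting Tanner graph is
simple with probability bounded away from zero, and it is then distributed
as in the theorem. The letter $C$ denotes constants independent of $n$,
which may change from line to line.

\section{The First-Order Bound}
\label{Sec:first}

The canonical completion of Koetter and Vontobel~\cite{VK05} gives the
value $(k-1)^{-i}$ to the variables at distance $2i$ from a variable $v$.
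It lies in $K$, and the sum of its entries is at most
$\sum_i\min\{C\Delta^i,n\}(k-1)^{-i}=O(n^\beta)$. Hence
$w_{\min}=O(n^{2\beta})$ and $\alpha_v=\Omega(n^{-\beta})$ for every $v$.

For the converse, write $x(I)=\sum_{v\in I}x_v$. The next estimate refines
the girth argument of~\cite{Fel03}. See~\cite{GMM22} for a counterpart for
real null spaces.

\begin{Pro}\label{Pro:spread}
For $0<\epsilon<\beta$, with probability $1-o(1)$, all feasible $x$ and all
sets $I$ satisfy $x(I)\le C(|I|/n)^{\beta-\epsilon}$.
\end{Pro}

\begin{IEEEproof}
Fix a large integer $t$ and let $\zeta=1/(12t)$. The expected number of
sets of $s$ nodes spanning more than $(1+\zeta)s$ edges is at most
$C^s(s/n)^{\zeta s}$. So for some $c>0$, with high probability, there is no
such set with $s\le cn$.

Suppose that the ball of radius $2t$ around $I$ has at most $cn$ nodes. By
Hall's theorem and the integrality of the bipartite matching polytope, the
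ball has a random partial orientation with all in-degrees at most one, in
which every edge is oriented with probability $1/(1+\zeta)$.

Independently, walk $2t$ edges without backtracking from a variable
$v\in I$ with $x_v>0$. Choose checks uniformly, and choose variables with
probabilities proportional to $x$. Since $x\in K$, any given walk ending at
$u$ has probability at most $(j-1)^{-t}x_u/x_v$. With probability at least
$1-1/j-2t\zeta\ge1/2$, all edges of the walk are oriented and the first one
leaves $v$. The whole walk is then directed forward. In each orientation,
at most one directed walk of length $2t$ ends at $u$. Summing over
$v\in I$ gives
$$
x(I)\le2(j-1)^{-t}x(I'),
$$
where $I'$ is the set of variables in the ball. We have
$|I'|\le C\Delta^t|I|$ with $C$ independent of $t$. Iterate until the ball
has more than $cn$ nodes. The proposition follows if $t$ is large enough.
\end{IEEEproof}

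In particular $\alpha\le Cn^{-\beta+\epsilon}$, and the $i$-th largest
entry of $x$ is at most $Ci^{\beta-1}n^{-\beta+\epsilon}$. As $\beta<1/2$,
we get $\|x\|^2\le Cn^{-2\beta+2\epsilon}$. Since $\epsilon$ is arbitrary,
only the upper bound on $w_D$ remains to be proved.

\section{Planting a Subgraph}
\label{Sec:plant}

From now on $T=\lfloor N^\delta\rfloor$, where $\delta>0$ is sufficiently
small in terms of $j,k,\epsilon$, and $n$ is large. For functions of
$\sigma$, inner products and norms refer to the uniform distribution.

A \emph{pattern} is a partial matching of sockets, and its indicator is
$1[\sigma\supseteq F]$. A function has \emph{complexity} $\tau$ if it is a
linear combination of indicators of patterns with at most $\tau$ edges,
with absolute coefficients summing to at most $N^\tau$. Let
$(N)_a=N!/(N-a)!$ and
$$
L_F=(N)_{|F|}\,1[\sigma\supseteq F],\qquad
Y_F=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}L_{F'}.
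$$
Then $L_G=\sum_{F\subseteq G}Y_F$ is the density of $\sigma$ conditioned to
contain $G$.

Now let $F$ be an abstract Tanner multigraph with variable degrees at most
$j$ and check degrees at most $k$. A \emph{placement} of a node of $F$
chooses a node of the model and distinct sockets there for the incident
edges. An \emph{embedding} $\phi$ places all nodes at distinct nodes, and
so defines a pattern $\phi F$.

Let $E$, $V$ and $\ell$ be the numbers of edges, non-isolated nodes and
leaves of $F$, and let $e=E-V$. A \emph{branch} is a cycle component, or a
maximal path, possibly closed, whose inner nodes have degree two. Let $P$
be the number of branches. Define
$$
\Phi(F)=N^{e/2-\ell/8}\,\Delta^{-E/4}\,T^{C_1P}.
$$

\begin{Pro}\label{Pro:plant}
The following hold for a suitable $C_1=C_1(j,k)$.

(a) If $G$ is a pattern with $|G|\le\sqrt N$ and $f$ has complexity $T/12$,
then
$\sum_{F\subseteq G,\,|F|>T}|\langle Y_F,f\rangle|\le N^{-T/12}$.

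(b) Let $F$ have at most $T$ edges. Pin the placements of $p\le T$ of its
nodes, which may be isolated. Let $\bar Y_F$ be the average of $Y_{\phi F}$
over the embeddings that respect the pins. Then
$\|\bar Y_F\|\le N^{Cp}\Phi(F)$.
\end{Pro}

\begin{IEEEproof}
When two patterns are compared, call an edge of one \emph{free} if it has
no socket in common with the other.

(a) Put $\tau=T/12$, and let $f$ first be the indicator of a pattern $G'$
with at most $\tau$ edges. For $F'\subseteq F$ of size $a$, the product
$\langle L_{F'},f\rangle$ is $1/(N-a)_{|G'\setminus F'|}$ if $F'\cup G'$ is
a pattern, and zero otherwise. This expression is analytic and bounded by
one for complex $|a|\le N/2$. The alternating sum over the $i$ free edges
of $F$ is an $i$-th difference in $a$. By Cauchy's estimate it is at most
$i!(3/N)^i$. At most $2\tau$ edges are not free, so the sum in (a) is at
most
$$
\sum_{t>T}\binom{|G|}{t}4^\tau t!\,(3/N)^{t-2\tau}\le N^{2\tau-T/3}.
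$$
Multiplying by $N^\tau$ gives the general case.

(b) We may assume $E\ge1$. Consider two patterns $G,G'$ with $E$ edges
each. Suppose that $u$ edges of $G$ are not in $G'$, and that $i$ of these
are free. Compatible subpatterns of sizes $a,b$ with $s$ common edges have
densities with inner product $(N)_a(N)_b/(N)_{a+b-s}$. By Stirling's
formula, this is at most $CN^s$ for complex $|a|,|b|\le2\sqrt N$. Take the
$i$-th difference in $a$, and sum over the other choices in absolute value.
This gives
\begin{equation}\label{eq:inner}
|\langle Y_G,Y_{G'}\rangle|\le C\,4^u(N+3)^{E-u}(T/\sqrt N)^i .
\end{equation}
We now use induction on the number of unpinned nodes.

Case 1: All leaves are pinned. Then $\ell\le p$. At the cost of a factor
$N^{Cp}$, it suffices to bound the mean of (\ref{eq:inner}) for $G=\phi F$
and $G'=\phi'F$, with $\phi,\phi'$ independent and unrestricted.

Fix $\phi'$. Call a node of $F$ \emph{unmatched} if none of its sockets in
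$G$ belongs to $G'$. Let $V_0$ count the non-isolated unmatched nodes.
Their edges are not shared, and an edge between two of them is free.
Summing their degrees gives
\begin{equation}\label{eq:unmatched}
2V_0-p\le u+i.
\end{equation}

Specify the unshared edges, the unmatched nodes, and the nodes that are
mapped to nodes of degree at least three in $G'$. There are $T^{O(P+u)}$
choices. The matched nodes and shared edges form at most $P+u$ components.
Expose $\phi$ along them. The first node of a component is matched with
probability at most $CT/N$. Each later node must use one prescribed socket,
which has probability at most $1/(N-2kT)$.

Suppose that such a later node has degree two, that both of its edges are
shared, and that its image has degree two in $G'$. Then its second socket
is prescribed too. This gives a further factor $1/(j-1)$ at a variable and
$1/(k-1)$ at a check. Each factor occurs at least $E/2-O(P+u)$ times. The
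specified event therefore has probability at most
$T^{O(P+u)}N^{V_0-V}\Delta^{-E/2}$. By (\ref{eq:inner}) and
(\ref{eq:unmatched}),
$$
\|\bar Y_F\|^2\le N^{Cp+e}\Delta^{-E/2}T^{CP}\sum_{u\ge0}(T^C/\sqrt N)^u .
$$
This proves Case 1 and fixes $C_1$.

Case 2: There is an unpinned leaf. By symmetry, assume that it is a check.
Fix the placements of all other nodes. Let $a$ be the variable socket of
the edge at the leaf, and let $G$ be the pattern of the other edges. For
$G'\subseteq G$, the sum of $L_{G'+ab}-L_{G'}$ over the check sockets $b$
unused by $G'$ is zero. Taking the alternating sum over $G'$ yields
$$
\sum_{b\ \mathrm{unused\ by}\ G}Y_{G+ab}=\sum_{a'b\in G}Y_{G-a'b+ab}.
$$
The socket of the leaf is uniform among the sockets of unoccupied checks.
There are at least $N/2$ of these, and they account for all but $O(T)$
terms on the left.

Hence $\|\bar Y_F\|\le(CT/N)\max\|\bar Y_{F'}\|$. Here $F'$ arises by
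removing the leaf and attaching its edge to another node, possibly in place
of an edge there. Unpinned nodes that become isolated are dropped. This
operation raises $e$ by at most one, lowers $\ell$ by at most two, and
changes $E$ and $P$ by $O(1)$. So $\Phi(F')\le N^{3/4}T^C\Phi(F)$, and the
induction closes when $\delta$ is small.
\end{IEEEproof}

\section{A Robust Pseudo-Codeword}
\label{Sec:robust}

Smoothing will delete a small fraction of the planted variables. This would
destroy a planted codeword whose checks all have degree two. We therefore
plant a chain of codewords with decreasing values, each of which supplies
slack to the one before it.

\subsection{The Planted Graph}

Assume $\beta+3\epsilon<1/2$ and $\delta<\epsilon$. Put
$\beta'=\beta+\epsilon$ and $\gamma=\Delta^{\beta'}>j-1$. In this
subsection, constants in exponents of $T$ do not depend on $\delta$.

Fix a large integer $h$ and a connected $j$-regular graph $G_0$ of girth
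greater than $2h+2$. View its vertices as variables and its edges as
checks. Mark one edge. Call an edge \emph{near} if it has an endpoint at
distance less than $h$ from an endpoint of the marked edge, and \emph{far}
otherwise. The near edges form a tree.

Start with one copy of $G_0$ at depth $0$. For each far edge of each copy
at depth $i<J$, add a copy at depth $i+1$. Merge its marked edge with that
far edge into one check of degree $4\le k$. Call the resulting Tanner graph
$\Gamma_0$. We take $J=\lceil\log n/\log r\rceil$, where the integer $r$ is
a constant so large that $\Gamma_0$ has at most $T$ edges.

A non-backtracking walk in $\Gamma_0$ has $j-1$ choices at a variable. At a
check it has one choice, unless it changes copy. Each change is adjacent to
a segment of the walk inside the deeper copy. That segment contains at
least $h$ variables, unless it is the first or the last segment. So a walk
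through $t$ variables changes copy at most $2t/h+2$ times. For large $h$,
there are therefore at most $C\gamma^{s/2}$ non-backtracking walks with $s$
edges from any node.

\begin{Pro}\label{Pro:graph}
There is an $M$-fold cover $\Gamma$ of $\Gamma_0$, with
$N^{\beta'+\epsilon}\le M\le2N^{\beta'+\epsilon}$ and girth
$\Omega(\log N)$, such that the subgraphs $F$ formed by between $1$ and $T$
of its edges satisfy
$$
\sum_F\Phi(F)=o(1),\qquad e(F)\le C\,E(F)/\log N .
$$
\end{Pro}

\begin{IEEEproof}
Let $g=C_2\log T$, with $C_2$ chosen below. There is a
$\max\{j,4\}$-regular bipartite graph $X$ of girth greater than $g$ with at
most $C^g$ vertices~\cite{ES63}. Color the edges of $X$ and of $\Gamma_0$
properly with $\max\{j,4\}$ colors. Pairing edges of equal color gives an
$|X|$-fold cover of $\Gamma_0$ of girth greater than $g$. Take $M$ to be a
multiple of $|X|$. Let $\Gamma$ be uniform among the $M$-fold covers of
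girth greater than $g$.

Condition on the presence of at most $T$ edges. Another given edge is then
present with probability at most $1/(M-C^g-T)$. Indeed, it can be switched
with any unconditioned edge of its fiber at distance more than $g$. The
switch keeps the girth above $g$ and is uniquely reversible.

There are $T^{O(P)}$ connected shapes with $P$ branches and at most $T$
edges. By the walk count, each has at most $T^{O(P)}\gamma^{E/2}$ locally
injective maps to $\Gamma_0$. Each map lifts, in expectation, to at most
$2M^{-e}$ copies in $\Gamma$. We may therefore fix $\Gamma$ so that the
numbers
$$
\xi(F)=M^e\gamma^{-E/2}T^{-CP}
$$
sum to at most one over connected $F$. Here and in (\ref{eq:ratio}), $C$ is
independent of $C_2$.

A connected $F$ other than a cycle has $P\le3e+2\ell$. If $\ell=0$ and
$e\ge1$, then $\xi(F)\le1$ gives $e\le CE/\log N$. Pruning leaves extends
this to all $F$.

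Next put $z=N^e\Delta^{-E/2}$. For connected $F$,
\begin{equation}\label{eq:ratio}
\Phi(F)/\xi(F)\le z^{1/2-\beta'}N^{-\epsilon e-\ell/8}T^{CP}.
\end{equation}
For a tree, $z\le1/N$, so the ratio is at most $N^{-\ell/8}T^{CP}$. For a
cycle, $z\le\Delta^{-g/2}$, so the ratio is $o(1)$ if $C_2$ is large. In
the remaining cases $e\ge0$ and $e+\ell\ge1$, and $\xi(F)\le1$ gives
$z\le T^{CP}$. Thus the ratio is uniformly $o(1)$ when $\delta$ is small.
The sum of $\Phi$ over connected $F$ is then $o(1)$. Since $\Phi$ is
multiplicative over components, so is the full sum.
\end{IEEEproof}

Note that $\Gamma$ has at most $MT\le\sqrt N$ edges. From now on, constants
may depend on $\delta$.

\subsection{Repair after Deletions}

Let $G_i$ be the $j$-regular graph in $\Gamma$ that covers the copies of
depth $i$. Its near edges form trees of bounded size. So we can fix a
constant $\rho$ such that every path in $G_i$ with fewer than $r$ far edges
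has length at most $\rho/2-2$ in the Tanner graph $\Gamma$.

Call a set of nodes \emph{closed} if it contains every path of length at
most $\rho$ between two of its nodes. For a set $Z$ of deleted variables,
let $\cl(Z)$ be the smallest closed set containing $Z$.

Call a variable \emph{dead} if it lies in $\cl(Z)$ or is adjacent to a
check in $\cl(Z)$. For $u\in G_i$, let $d(u)$ be the least number of far
edges on a path in $G_i$ from $u$ to a dead variable, or $\infty$ if there
is no such path. Define
$$
y_u=y_u(Z)=r^{J-i}\min\{r,d(u)\}.
$$
Then $y$ vanishes on $Z$. All its entries are at most $y_*=r^{J+1}$, and
$n\le y_*\le r^2n$.

\begin{Pro}\label{Pro:repair}
For every $Z$, every check $c$ of $\Gamma$ and every $u\in c$, we have
$y_u\le1+\sum_{v\in c,\,v\ne u}y_v$.
\end{Pro}

\begin{IEEEproof}
The values at the ends of a near edge are equal. At the ends of a far edge
of $G_i$ they differ by at most $r^{J-i}$. This settles the checks of
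degree two, because the far ones have depth $J$.

Let $c$ merge a far edge of $G_i$ with a marked edge of $G_{i+1}$. If
$c\in\cl(Z)$, all four values vanish. If the two values of depth $i$ are
equal, or if those of depth $i+1$ equal $r^{J-i}$, the inequalities hold.
Otherwise $c$ has a neighbor with $d<r$ at each of the two depths. Then
there are two edge-disjoint paths of length at most $\rho/2$ from $c$ to
$\cl(Z)$. The girth exceeds $\rho$, so together they form a path. Hence
$c\in\cl(Z)$ after all.
\end{IEEEproof}

Call $f(Z)$ \emph{$t$-local} if $|f|\le1$ and $f$ depends only on
$\cl(Z)\cap U$, for a fixed set $U$ of at most $t$ nodes. For example,
$y_u/y_*$ is $O(1)$-local.

\begin{Pro}\label{Pro:local}
Let $Z$ be random, with $\Pr(S\subseteq Z)\le\eta_1^{|S|}$ for all $S$,
where $\eta_1=o(1)$. Let $f$ be $t$-local and let
$t+\log N\le R\le\sqrt T$. Then there is a function
$$
f_R(Z)=\sum_{|S|\le R}\hat f(S)\,1[S\subseteq Z]
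$$
with $\sum_{|S|\le R}|\hat f(S)|\le N^R$ and $\Ex(f-f_R)^4\le e^{-4R}$.
Moreover, each node lies in $\cl(Z)$ with probability uniformly $o(1)$.
\end{Pro}

\begin{IEEEproof}
Build $\cl(S)$ by adding paths with new inner nodes, one at a time. After
$a$ additions there are at most $\rho a$ edges, and the number of edges
minus the number of nodes is $a-|S|$. If $|S|\le2R$,
Proposition~\ref{Pro:graph} excludes $a=2|S|+1$. Thus
$|\cl(S)|\le3\rho|S|$.

Call $S$ \emph{anchored} if all components of $\cl(S)$ meet $U$, and
\emph{linked} if $\cl(S)$ is connected. The degrees are bounded, so for
$s\le2R$ there are at most $2^tC^s$ anchored sets and at most $NC^s$ linked
sets of size $s$.

Let $\hat f(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}f(S')$, so that
$f(Z)=\sum_{S\subseteq Z}\hat f(S)$. The components of a closed set are
closed and lie more than $\rho$ apart. Hence $\hat f(S)=0$ unless $S$ is
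anchored. It follows that $\sum_{|S|\le R}|\hat f(S)|\le2^tC^R$. It also
follows that $f_R(Z)=f(Z)$, unless the components of $\cl(Z)$ that meet $U$
contain more than $R$ elements of $Z$ in total.

In that event, $Z$ has an anchored or linked subset of size in $(R,2R]$. To
see this, suppose first that no component contains more than $R$ elements
of $Z$. Then take a suitable union of the components that meet $U$.
Otherwise, note that the components arise from singletons by repeatedly
merging two linked sets whose closures are within distance $\rho$. Stop
when a size first exceeds $R$.

The event therefore has probability at most $(N+2^t)(C\eta_1)^R$, and
$\Ex(f-f_R)^4\le(C\eta_1)^R$. Finally, if $U$ is a single node of $\cl(Z)$,
then this event occurs or $Z$ has an anchored subset of size in $[1,R]$.
Both have probability $o(1)$.
\end{IEEEproof}

\section{Upper Bound on the Relaxations}
\label{Sec:main}

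We need two more propositions. For a random permutation $\pi$ of the
variable sockets, independent of $\sigma$, write
$\cT f(\sigma)=\Ex_\pi f(\sigma\pi)$. This operator preserves both mean and
complexity.

\begin{Pro}\label{Pro:square}
For every integer $m\ge\log N$ there is a random $\pi$ with the following
properties.

(a) Any $s\le\sqrt N$ given sockets are all moved by $\pi$ with probability
at most $(C/\log N)^s$.

(b) Let $A(\sigma)$ be any symmetric $q\times q$ matrix function with
$0\preceq A\preceq I$ and $q\le e^m$. There is a matrix function
$S(\sigma)$, positive semidefinite for every $\sigma$, whose entries have
complexity $m^C$ and satisfy $\|S_{ab}-\cT A_{ab}\|\le7qe^{-m}$.
\end{Pro}

This proposition is proved in the appendix.

\subsection{A Nearly Positive Functional}

Let $D=\lfloor n^{\delta_0}\rfloor$, $R=\lceil D\log^2N\rceil$ and
$t=C_3R$, for a large integer constant $C_3$. Take $\pi$ from
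Proposition~\ref{Pro:square} with $m=t^2$. Choose $\delta_0$ so small that
the complexities below, which are all $t^{O(1)}$, are at most $T/12$.

Let $\phi$ be a uniform embedding of $\Gamma$, and put
$\Lambda_\phi=\sum_{F\subseteq\phi\Gamma,\,|F|\le T}Y_F$. For a function
$f(\phi,\sigma)$ define
$$
\Ex_*f=\Ex_\phi\langle L_{\phi\Gamma},\cT f\rangle,\qquad
\pE f=\Ex_\phi\langle\Lambda_\phi,\cT f\rangle .
$$
The first is a true expectation: plant $\phi\Gamma$ and then apply $\pi$.
Let $\|f\|_*^2=\Ex_*f^2$.

Call $f$ \emph{$t$-simple} if it is a linear combination of terms
$$
1[\phi\mbox{ extends given placements}]\cdot1[\sigma\supseteq F],
$$
each with at most $t$ placements and $|F|\le t$, and with absolute
coefficients summing to at most $N^t$. For a vector function, the last sum
is taken over all entries.

\begin{Pro}\label{Pro:pos}
Let $A$ and $\chi$ be arbitrary functions of $\sigma$ alone, with
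$0\preceq A\preceq I$ and $|\chi|\le1$. Then:

(a) $\pE\chi=\Ex\chi+o(1)$.

(b) $\pE[v^TAv]\ge-N^{-t}$ for every $2t$-simple vector $v$.

(c) $|\pE[\chi f]|\le2\|f\|_*+2N^{-t/3}$ for every $t$-simple $f$.
\end{Pro}

\begin{IEEEproof}
Propositions~\ref{Pro:plant}(b) and~\ref{Pro:graph} give
$\|\Ex_\phi\Lambda_\phi-1\|=o(1)$. This proves (a).

For (b), write $v=\Psi(\sigma)z(\phi)$. Here $z$ lists the $q\le N^{6t}$
indicators of placements of at most $2t$ nodes, and $\Psi$ has operator
norm at most $N^{2t}$. Let $A'=N^{-4t}\Psi^TA\Psi$. Then
$$
\pE[v^TAv]=N^{4t}\sum_{a,b}
\langle\Ex_\phi[z_az_b\Lambda_\phi],\cT A'_{ab}\rangle .
$$
The same two propositions, now with at most $4t$ pins, give
$\|\Ex_\phi[z_az_b\Lambda_\phi]\|\le N^{Ct}$. So replacing $\cT A'$ by the
matrix $S$ of Proposition~\ref{Pro:square} changes the right side by at
most $N^{Ct}e^{-t^2}$. By Proposition~\ref{Pro:plant}(a),
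$$
\langle\Lambda_\phi,z^TSz\rangle\ge
\langle L_{\phi\Gamma},z^TSz\rangle-N^{-T/12}\ge-N^{-T/12}.
$$
This proves (b).

For (c), let $\kappa=\|f\|_*+N^{-t/3}$. Apply (b) to $v=(\kappa,f)^T$ and
the matrix with diagonal entries $1/2$ and off-diagonal entries
$\pm\chi/2$. We have $\pE1=1$, and Proposition~\ref{Pro:plant}(a) gives
$\pE f^2\le\|f\|_*^2+N^{-t}$. Hence
$\kappa|\pE[\chi f]|\le\kappa^2+2N^{-t}\le2\kappa^2$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{Thm:main}}

Given $(\phi,\sigma)$, let $Z$ be the set of variables of $\Gamma$ with an
edge of $\phi\Gamma$ missing from $\sigma$. By
Proposition~\ref{Pro:square}(a), Proposition~\ref{Pro:local} applies to $Z$
under $\Ex_*$.

Transfer $y(Z)$ to $\mathbb{R}^n$ through $\phi$, with zeros elsewhere. Let
$\nu\le MT$ be the number of variables of $\Gamma$, and set
\begin{gather*}
W=n+\nu y_*,\qquad b_0=1+\frac1n\sum_{u\in\Gamma}(y_*-y_u),\\
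x^*=(y+b_0\one)/W.
\end{gather*}
Then $\one^Tx^*=1$. Every variable with $y_u>0$ has exactly its planted
edges. So $x^*\in K$ by Proposition~\ref{Pro:repair}. Here the check forms
are indexed by check sockets, so that they are defined for every $\sigma$.

Consider the $M$ variables lying over one variable of depth $0$. Let $B$ be
the fraction of them with $y_u<y_*$. Proposition~\ref{Pro:local} gives
$\|B\|_*=o(1)$. Put $\mu=M(y_*/W)^2\ge1/(4MT^2)$, so that
$\|x^*\|^2\ge\mu(1-B)$.

Call a function \emph{tame} if it is a linear combination, with absolute
coefficients summing to $N^{O(D)}$, of products of an $O(D)$-simple
function and an $O(D)$-local function of $Z$. By
Proposition~\ref{Pro:local}, a tame function has a $t$-simple approximant
with error at most
$$
\omega=N^{O(D)}e^{-R}=o(\mu)
$$
in $L^4(\Ex_*)$. All monomials of degree $O(D)$ in $x^*$ are tame.

Each form, evaluated at $x^*$, is a sum of $N^{O(1)}$ squares of functions
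that are tame with $D=1$. Indeed, for a check form, split according to
which check of $\Gamma$, if any, is placed there, and how. In each case the
form is $1/W$ times a sum of nonnegative terms. These are the value of the
form at $y$ plus $k-2$, and the terms of $(k-2)(b_0-1)$. Each is a multiple
of an $O(1)$-local function, and so is its square root. The forms $x_v$,
and the difference $\|x^*\|^2-\mu(1-B)$, split in the same way.
Consequently each $g_I(x^*)$ is a sum $\sum_lf_{I,l}^2$ of $N^{O(D)}$
squares of tame functions.

Let $\chi(\sigma)=1$ if the graph is simple and (\ref{eq:cert}) has a
solution with $w=2/\mu$. Let $\chi(\sigma)=0$ otherwise. Eliminate $x_n$
using $\one^Tx=1$. For every $\sigma$ we then have a polynomial identity
\begin{equation}\label{eq:gram}
\chi\cdot(\mu/2-\|x\|^2)=\sum_{I,a,b}A_I(\sigma)_{ab}\,x^ax^bg_I(x).
\end{equation}
Here $x^a,x^b$ range over the monomials of degree at most $D/2$, the
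matrices $A_I$ are positive semidefinite, and $A_I=0$ when $\chi=0$.

These matrices are automatically bounded. On the cube
$|x_v-1/n|\le1/(4n^2)$, $v<n$, every form is at least $1/(2n)$. Hence
$s_I\le(2n)^D$ there. Apply Markov's inequality for derivatives to the
vector of polynomials whose squares sum to $s_I$. It gives
$\mathrm{tr}\,A_I\le N^{O(D)}$.

Now expand (\ref{eq:gram}), and replace each nonconstant monomial in $x$ by
a fixed approximant of its value at $x^*$. The identity remains true,
because it is linear in the monomials. The coefficients of $g_I$ have
complexity $O(D)$. So $x^ax^bg_I$ becomes a $t$-simple function within
$\omega$ of its value at $x^*$, in the norm $\|\cdot\|_*$. It is therefore
within $\omega$ of $\sum_lv_{I,l,a}v_{I,l,b}$, where $v_{I,l,a}$ is an
approximant of $(x^*)^af_{I,l}$. The constant hidden in $\omega$ may grow
at each step, and all these functions are $t$-simple if $C_3$ is large.

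Apply $\pE$. By parts (b) and (c) of Proposition~\ref{Pro:pos}, the right
side of (\ref{eq:gram}) gives at least $-\omega$. On the left, use that
$\|x^*\|^2-\mu(1-B)$ is a sum of squares of tame functions. In the same
way, the left side gives at most
$$
-\frac\mu2\,\pE\chi+2\mu\|B\|_*+\omega .
$$
Hence $\pE\chi\le o(1)$, and part (a) gives $\Ex\chi=o(1)$.

A solution of (\ref{eq:cert}) for some $w$ yields a solution for every
smaller $w$. So with probability $1-o(1)$,
$$
w_D\le2/\mu\le8MT^2\le n^{\beta+5\epsilon}.
$$
Since $w_D$ is nondecreasing in $D$ and $\epsilon$ is arbitrarily small,
the theorem follows. \hfill$\blacksquare$

\medskip
We close with three remarks.
\begin{itemize}
\item Since $\alpha_v=\Omega(n^{-\beta})$, some vector that is uniform on
$O(n^\beta)$ coordinates is feasible for both relaxations of~\cite{CS05}.
So the first-order and the second-order bounds are both $n^{\beta+o(1)}$
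with high probability.

\item The proof uses fractional pseudo-codewords in an essential way. It
does not address bounds on the minimum Hamming weight that exploit
integrality, or algorithms outside the hierarchy.

\item The theorem is asymptotic, and our $\delta_0$ is very small. Higher
relaxations may still help for short or structured codes.
\end{itemize}

\appendix[Proof of Proposition~\ref{Pro:square}]

We first work on a finite product probability space, whose points we denote
by $\omega$. A function has \emph{degree} at most $d$ if it is a sum of
functions of at most $d$ coordinates each. Let $\Pi_d$ be the orthogonal
projection onto these functions. Let $\cN$ multiply the range of
$\Pi_d-\Pi_{d-1}$ by $d$. The operator $e^{-s\cN}$ averages over resampling
each coordinate with probability $1-e^{-s}$.

For $0<\eta\le1/10$ and a large integer $m$, let $p(s)$ be the probability
density on $[\eta,3\eta]$ proportional to $\exp(-2m|s-2\eta|/\eta)$.

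\begin{Lem}\label{Lem:sqrt}
Let $A(\omega)$ be a symmetric $q\times q$ matrix function with
$0\preceq A\preceq I$, and let $B=\int p(s)e^{-s\cN}A\,ds$. There is a
matrix function $R$ of degree $(m/\eta)^{C}$ such that every entry of
$RR^T-B$ has $L^2$ norm at most $6qe^{-m}$, and every entry of $R$ has
$L^2$ norm at most $3$. The constant $C$ is absolute.
\end{Lem}

\begin{IEEEproof}
Steps 1--3 adapt the exponential weighting of Combes and
Thomas~\cite{CT73}, with degree in place of distance. Step 4 uses a
conformal map in the manner of Mendel and Naor~\cite{MN14}. Put
$\lambda=e^{-m}$, $d=\lceil(12000m^3/\eta)^2\rceil$ and
$\theta_1=\eta/\sqrt d$. For a vector function $v$, let
$\mathcal{E}_s(v)=\langle v,(e^{-s\cN}A)v\rangle\le\|v\|^2$.

Step 1: Let $s\in[\eta,3\eta]$ and $-\theta_1\le\theta\le\theta_1$. We
claim that if $v'$ has degree at most $d$, then
\begin{equation}\label{eq:twist}
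|\langle e^{\theta\cN}v,(e^{-s\cN}A)e^{-\theta\cN}v'\rangle|
\le2\sqrt{\mathcal{E}_{s-\theta}(v)\mathcal{E}_{s+\theta}(v')}.
\end{equation}
By reversibility, we may condition on the point $\omega$ at which $A$ is
evaluated, and apply the resampling to the argument of $v$ and $v'$.

Consider first one coordinate and a scalar function $f_0+f$, with $f_0$
constant and $\Ex f=0$. For $0\le a\le1$ define
\begin{multline*}
U_a(f_0+f)=\big(f_0+af(\omega)\big)\\
\oplus\big(\sqrt{1-a}\,f,\ \sqrt{a(1-a)}\,f(\omega)\big).
\end{multline*}
Its squared norm is the conditional second moment of $f_0+f$ when the
coordinate is kept with probability $a$. Let $a=e^{-s+\theta}$ and
$b=e^{-s-\theta}$, and keep the coordinate with probability $e^{-s}$. The
conditional mean of $(f_0+e^\theta f)(f_0'+e^{-\theta}f')$ is then the
inner product of $U_a(f_0+f)$ and $U_b(f_0'+f')$, with the second summand
weighted by
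$$
c=\frac{1-e^{-s}}{\sqrt{(1-a)(1-b)}}
=\Big(1-\frac{\cosh\theta-1}{\cosh s-1}\Big)^{-1/2}.
$$
We have $1\le c\le(1-1/d)^{-1/2}$.

Now take the tensor product over all coordinates. The image of a function
of degree at most $d$ uses the second summand in at most $d$ coordinates at
a time. So the weights that occur are at most $c^d\le2$. Apply this to the
entries of $A(\omega)^{1/2}v$ and $A(\omega)^{1/2}v'$. The Cauchy--Schwarz
inequality gives (\ref{eq:twist}).

Since $e^{i\theta\cN}$ is unitary for real $\theta$, it follows that
\begin{equation}\label{eq:op}
\|e^{\theta\cN}Be^{-\theta\cN}v\|\le2\|v\|
\end{equation}
for complex $|\theta|\le\theta_1$ and $v$ of degree at most $d$.

Step 2: Let $\kappa\ge\lambda$ and $B_\kappa=B+\kappa I$. For a real $v$ of
degree at most $d$, define the entire function
$$
G(\theta)=\langle v,e^{\theta\cN}B_\kappa e^{-\theta\cN}v\rangle .
$$
We have $G(0)\ge\kappa\|v\|^2$. So (\ref{eq:op}) gives $|G|\le3e^mG(0)$ on
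the disc $|\theta|\le\theta_1$.

On the real segment we can do much better. A shift by $\theta$ changes $p$
by a factor of at most $e$, except on a set of mass at most $\lambda$ near
the endpoints. Hence (\ref{eq:twist}) gives
$$
|G(\theta)|\le2e\langle v,Bv\rangle+(2\lambda+\kappa)\|v\|^2\le6G(0).
$$
On $[-\theta_1/2,\theta_1/2]$, the Taylor polynomial of $G$ of degree $3m$
is within $G(0)/8$ of $G$. By Markov's inequality, its derivative there is
at most $126m^2G(0)/\theta_1$. Therefore $G(\theta_0)\ge G(0)/2$ for
$\theta_0=\theta_1/(600m^2)$. Note that $\theta_0d\ge20m$.

Step 3: Let $u$ be a constant unit vector. Let $w$ be the solution of
$\Pi_dB_\kappa w=u$ of degree at most $d$. Then $\|w\|\le1/\kappa$. Step 2,
with $v=e^{\theta_0\cN}w$, gives
$$
\frac\kappa2\|v\|^2\le\langle e^{2\theta_0\cN}w,B_\kappa w\rangle
=\langle w,u\rangle\le\frac1\kappa .
$$
The residual $B_\kappa w-u$ equals $(I-\Pi_d)Bw$. By (\ref{eq:op}), its
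norm is at most $2e^{-\theta_0d}\|v\|\le3e^{-20m}/\kappa$. Hence
$$
\|(I-\Pi_d)B_\kappa^{-1}u\|\le3e^{-20m}/\kappa^2 .
$$
Now use the formula
$$
B_\lambda^{1/2}=\frac2\pi\int_0^\infty
\big(I-t^2B_{\lambda+t^2}^{-1}\big)\,dt .
$$
It shows that each entry $f$ of $B_\lambda^{1/2}$ satisfies
$\|(I-\Pi_d)f\|\le e^{-19m}$. Also $|f|\le2$.

Step 4: We upgrade this approximation to $L^4$. Let $h=1/(8d)$. The
function $(I-e^{-h\cN})^{4m}f$ is bounded by $2^{4m+1}$ and has $L^2$ norm
at most $3\cdot8^{-4m}$. So its $L^4$ norm is at most $\lambda/2$. Expand
the power. It now suffices to approximate $e^{-h\cN}f'$, for any
$|f'|\le2$, within $2^{-4m}\lambda/2$ in $L^4$.

By Stein's theorem~\cite[Ch.~III]{Ste70}, a symmetric Markov semigroup is a
contraction on $L^4$ at all complex times $s$ with $|\arg s|\le\pi/4$. So
$z^{\cN}$ is a contraction when $|\arg z|\le\log(1/|z|)$. This region
contains the disc $|z|\le e^{-\pi}$.

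For a small absolute constant $a>0$, the region also contains
$z(\zeta)=1-(1-\zeta)^a$ for all $|\zeta|<1$. Indeed, write
$z=1-re^{i\psi}$, with $r\le2^a$ and $|\psi|\le a\pi/2$. If
$r\ge1-e^{-\pi}/2$, then $|z|\le e^{-\pi}$. Otherwise
$|\arg z|\le2e^\pi r|\psi|\le1-|z|$.

Thus $\zeta\mapsto z(\zeta)^{\cN}f'$ is analytic on the unit disc and
bounded by $2$ in $L^4$. Its $i$-th Taylor coefficient has norm at most
$2$, and has degree at most $i$ because $z(0)=0$. Evaluate the series at
$\zeta=1-(1-e^{-h})^{1/a}$, where $z=e^{-h}$. Truncating it after
$(m/\eta)^C$ terms gives the required accuracy.

We obtain a matrix $R$ whose entries are within $\lambda$ of those of
$B_\lambda^{1/2}$ in $L^4$. The lemma follows from H\"older's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{Pro:square}]
Let $\eta=1/\log N$. Every $\sigma\in S_N$ has a unique factorization
$(N\,\omega_N)\cdots(1\,\omega_1)$ with $\omega_i\le i$, where $(i\,i)$ is
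the identity. This identifies $S_N$ with a product space. The coordinate
$\omega_i$ is the first of $\sigma(i),\sigma^2(i),\ldots$ that is at most
$i$.

Define a Markov kernel as follows. Relabel both sets of sockets uniformly,
and draw $s$ with density $p$. Resample all coordinates $i\le\eta N$, and
resample each other coordinate with probability $1-e^{-s}$. Then undo the
relabeling. Because of the relabeling, the result is $\sigma\pi$, where
$\pi$ is independent of $\sigma$ and has a conjugation-invariant law.

Changing one coordinate changes at most three values of the permutation. So
$\pi$ moves at most $15\eta N$ sockets, except with probability
$e^{-\Omega(\eta N)}$. Given its size, the set of moved sockets is uniform.
This proves (a).

For (b), it suffices to construct $S$ for each relabeling and then average.
Average $A$ over the coordinates $i\le\eta N$, and apply
Lemma~\ref{Lem:sqrt} to the other coordinates. We get a matrix $R$ of
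degree $d'\le m^C$. Each entry is a sum of at most $N^{d'+1}$ orthogonal
components. Each component depends on at most $d'$ coordinates and is
bounded by $3N^{d'/2}$.

For $i>\eta N$, compute $\omega_i$ by following $\sigma$ for at most $l$
steps, and return $i$ if this fails. Call the result $\tilde\omega_i$. Then
$\Pr(\tilde\omega\ne\omega)\le Ne^{-\eta l}$. The matrix
$S=R(\tilde\omega)R(\tilde\omega)^T$ is positive semidefinite for every
$\sigma$. Each component of $R(\tilde\omega)$ is computed from at most
$ld'$ adaptive queries to $\sigma$. So the entries of $S$ have complexity
$O(ld'+m)$.

Take $l=\lceil C(d'\log N+m)/\eta\rceil$. Then the entries of $S$ are
within $qe^{-m}$ of those of $R(\omega)R(\omega)^T$ in $L^2$. This proves
(b).
\end{IEEEproof}

\end{document}
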